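# A Short Proof and the Exact Ratio for Greedy Ad Allocation in Social Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the budgeted social advertising problem, a platform assigns ads to seed users under attention limits and is penalized for engagements delivered beyond an advertiser's budget. Assuming that no single seed reaches a budget, Tang and Yuan (2015) showed that greedy selection followed by pruning is a 1/4-approximation. We give a proof that consists of one counting argument and one weighted average, and that uses no matroid theory and no earlier approximation theorem. Under the same assumption it gives the ratio 1/3, which is tight for the algorithm. As the original proof also requires, greedy adds no seeds to an ad that has already reached its budget. For the unconstrained problem, with its objective shifted to be nonnegative, we show that the original pruning rule can fail. We replace it by one that achieves 1/4 in expectation under the same single-seed assumption.

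*"Half the money I spend on advertising is wasted; the trouble is I don't know which half."* – attributed to John Wanamaker

## 1. Introduction

A promoted post is shown to a few seed users and then travels through their shares. The advertiser pays per engagement, but only up to a budget. A cascade that is too small therefore loses revenue, while one that is too large gives service away. Aslay et al. (2015) call both deviations *regret*. Tang and Yuan (2015) maximize the total budget minus the regret, subject to limits on the number of promoted posts. Their main result (Theorem 3) is that a greedy algorithm achieves a quarter of the optimum, provided that each budget takes at least two seeds to reach.

Their proof compares the problem with an auxiliary revenue maximization problem. It verifies submodularity in five cases, proves that the constraints form a matroid, applies the greedy theorem of Fisher et al. (1978), and finally bounds the loss from pruning. Lakhotia and Kempe (2019) streamline and generalize the revenue maximization part. They also rely on Fisher et al., and they drop the penalty for exceeding a budget. We know of no other proof of the theorem.

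**Our Results:** We prove the theorem directly from the diminishing returns of influence, under the same assumption and with 1/3 in place of 1/4. The whole proof is identity (1) and Lemmas 1 and 2 in Section 4. The auxiliary problem, the five cases, the matroid and the appeal to Fisher et al. are no longer needed. An example shows that 1/3 is the exact ratio of the algorithm. We make explicit one convention that is tacit in the original proof and without which the theorem is false: an ad that has reached its budget receives no further seeds. Section 5, which the main proof does not use, repairs the companion algorithm for the unconstrained problem.

The algorithm, and the plan of comparing utility with collected revenue, are Tang and Yuan's. The charging in Lemma 1 is the classical exchange idea behind greedy analyses (Fisher et al. 1978; see also Mestre 2006, Calinescu et al. 2011), which for attention limits reduces to crossing items off a list. Lemma 2 weighs the undershoot before the last seed against the overshoot after it. Aslay et al. (2015, Section 4.3) use this comparison to bound the regret of a different greedy algorithm in terms of the total budget.

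## 2. Preliminaries

### 2.1. Submodular function

Write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S\setminus\{e\}$. A set function $F$ is *monotone* if $F(S)\le F(T)$ for $S\subseteq T$. It is *submodular* if
$$F(S+e)-F(S)\ge F(T+e)-F(T)\qquad\text{for } S\subseteq T,\ e\notin T.$$
If $F$ is also monotone, this inequality holds for $e\in T$ as well.

### 2.2. Propagation Model

Each ad $i$ spreads by an independent cascade on its own graph over a common finite set of users. A seed set $Z$ produces $\sigma_i(Z)$ engagements in expectation. The only facts used in our guarantees are that $\sigma_i(\emptyset)=0$ and that $\sigma_i$ is monotone and submodular (Kempe et al. 2003). As in Tang and Yuan (2015), algorithms have access to exact values of $\sigma_i$.

## 3. Problem Statement

An *allocation* $S$ is a set of user–ad pairs $(v,i)$, and $S_i=\{v:(v,i)\in S\}$ is the seed set of ad $i$. Ad $i$ has a price $\alpha_i\ge0$ per engagement and a budget $B_i$. The value delivered to it is $r_i(S)=\alpha_i\sigma_i(S_i)$. The platform's utility is
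$$U(S)=\sum_i U_i(S),\qquad U_i(S)=\min\{r_i(S),\,2B_i-r_i(S)\}.$$
The hypothesis that each budget takes at least two seeds to reach is
$$\alpha_i\sigma_i(\{v\})<B_i\qquad\text{for every user } v \text{ and ad } i. \tag{A}$$

### 3.1. Budgeted Social Advertising Problem

Let $d_v(S)$ be the number of pairs in $S$ with user $v$. The attention limits $\kappa_v$ and $K$ are nonnegative integers or $\infty$.

> **P.1:** Maximize $U(S)$ subject to $|S|\le K$ and $d_v(S)\le\kappa_v$ for every user $v$.

### 3.2. Unconstrained Social Advertising Problem

In this version the limits may be exceeded, at the cost
$$C(S)=\lambda_1\sum_v \exp\big(\max\{0,d_v(S)-\kappa_v\}\big)+\lambda_2\exp\big(\max\{0,|S|-K\}\big),$$
where $\lambda_1,\lambda_2\ge0$. Let $\phi$ be any constant that makes the following objective nonnegative on all allocations.

> **P.2:** Maximize $f(S)=U(S)-C(S)+\phi$.

## 4. Budgeted Social Advertising Problem

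The revenue actually collected is $V(S)=\sum_iV_i(S)$, where $V_i(S)=\min\{r_i(S),B_i\}$. Thus $U_i(S)\le V_i(S)$, with equality when $r_i(S)\le B_i$. The *gain* of a pair $e=(v,i)$ is
$$\Delta(e\mid S):=V(S+e)-V(S)=\min\{\,r_i(S+e)-r_i(S),\ \ B_i-V_i(S)\,\}. \tag{1}$$
Both entries of the minimum are nonnegative and do not increase as $S$ grows, so the same is true of the gain.

Call a pair $(v,i)$ *open* if $|S|<K$ and $d_v(S)<\kappa_v$. A pair already in $S$ may be open, but its gain is zero.

> **Algorithm 1** (Greedy-P.1 of Tang and Yuan)
>
> 1. Start with $S=\emptyset$. While some open pair has positive gain, add to $S$ an open pair of largest gain, breaking ties arbitrarily.
> 2. Set $T=S$. For each ad $i$ with $r_i(S)\ge B_i$, let $b$ be the last pair picked for $i$, and delete $b$ from $T$ if $U_i(S-b)\ge U_i(S)$.
> 3. Return $T$.

The output is feasible by construction. In the two lemmas, $S$ denotes the allocation at the end of Step 1.

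**Lemma 1.** *Every feasible allocation $O$ satisfies $U(O)\le 2V(S)$.*

*Proof:* Write the pairs of $O$ on a list. Each time greedy picks a pair, cross one pair off the list, unless the list is empty. Choose one with the same user if possible, and any pair otherwise.

Pairs still on the list are always open. Indeed, after $\kappa_v$ picks of user $v$, the at most $\kappa_v$ listed pairs of $v$ are gone, and after $K$ picks the whole list is gone.

So a pair $o$ that is crossed off was a candidate for the corresponding pick. Its gain then, and hence its final gain $\Delta(o\mid S)$, is at most the gain of that pick. A pair never crossed off is open at the end, so its final gain is zero. The gains of the picks sum to $V(S)$. Adding the pairs of $O$ to $S$ one at a time, we obtain
$$U(O)\le V(O)\le V(S\cup O)\le V(S)+\sum_{o\in O}\Delta(o\mid S)\le 2V(S).\qquad\Box$$

**Lemma 2.** *Under (A), $U_i(T)\ge\frac23V_i(S)$ for every ad $i$.*

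*Proof:* If $r_i(S)<B_i$, then $U_i(T)=V_i(S)$. Otherwise let $a$ and $b$ be the first and last pairs picked for ad $i$. They are distinct by (A). Put $x=r_i(S-b)$ and $y=r_i(S)$. Since $b$ had positive gain, $x<B_i\le y$.

When $a$ was picked, $b$ was open too, and by (A) their gains were $r_i(\{a\})$ and $r_i(\{b\})$. Submodularity, the greedy choice and monotonicity give, in turn,
$$y-x\le r_i(\{b\})\le r_i(\{a\})\le x.$$
Hence $y\le 2x$, and Step 2 yields
$$U_i(T)=\max\{x,\,2B_i-y\}\ge\tfrac23\,x+\tfrac13\,(2B_i-y)\ge\tfrac23B_i=\tfrac23V_i(S).\qquad\Box$$

**Theorem 1.** *Under (A), Algorithm 1 is a 1/3-approximation for P.1. In particular, it is a 1/4-approximation.*

*Proof:* For an optimal $O$, the two lemmas give $U(T)\ge\frac23V(S)\ge\frac13U(O)$. $\Box$

**Remark 1 (the ratio 1/3 is tight).** Fix an integer $m\ge1$. Take two ads with $\alpha_i=1$ and $B_i=12m$, and let $K=6$ and every $\kappa_v=1$. In each ad's graph, six special users are the centers of disjoint stars. The edges point outward and have probability 1, and there are no other edges. The star sizes, including the centers, are as follows.

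| | $u_1$ | $u_2$ | each of $w_1,\dots,w_4$ |
|---|---|---|---|
| ad 1 | $8m$ | $8m-1$ | $3m$ |
| ad 2 | $8m-1$ | $4m-1$ | $1$ |

Assumption (A) holds. Greedy must pick $(u_1,1)$ with gain $8m$, then $(u_2,1)$ with gain $4m$, and then four pairs of gain 1 for ad 2. Its output has utility $(8m+1)+4$. Giving $w_1,\dots,w_4$ to ad 1 and $u_1,u_2$ to ad 2 has utility $24m-2$. The ratio of the two tends to 1/3, however ties are broken.

**Remark 2 (the stopping rule).** The loop printed by Tang and Yuan runs until no pair fits or all budgets are reached, so it may continue after every open pair has gain zero. Extra picks for ads below budget change no $r_i$, and Theorem 1 covers such runs as well. Extra picks for an ad that has reached its budget must be excluded. The original proof excludes them tacitly when it equates $U_i$ and $V_i$ after removing the last seed.

To see that the exclusion is necessary, take seven users with $\kappa_v=1$ and $K=7$. Ad 1 has no edges, $\alpha_1=7$ and $B_1=14$. Ad 2 has $\alpha_2=1$ and $B_2=7$, and its graph consists of an isolated user $z$ and a six-user clique with probabilities 1. Greedy may give $z$ and one other user to ad 1, and then a third user to ad 2. If the remaining four users go to ad 1 at zero gain, the utility after pruning is $-7+6<0$.

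## 5. Unconstrained Social Advertising

Let $g=V-C+\phi$, so that $g\ge f\ge0$. Each term of $C$ is a nondecreasing convex function of $d_v(S)$ or of $|S|$. Hence $C$ is monotone and $-C$ is submodular, and by (1) $g$ is submodular. Like Tang and Yuan, we use here the following result of Buchbinder et al. (2012, Theorem I.2): *for every nonnegative submodular function $g$ on a finite set, the randomized double greedy algorithm returns, with linearly many evaluations, a set $R$ such that $\mathbb E\,g(R)\ge\frac12\max g$.*

Theorem 4 of Tang and Yuan (2015) asserts the ratio 1/4 for an algorithm that computes $R$ and then deletes at most one seed per ad, namely one of smallest marginal gain. This rule can fail. Take one ad with $\alpha_1=1$ and $B_1=m+3$, where $m\ge22$, and let $\lambda_1=\lambda_2=\phi=0$. The graph consists of an isolated user $w$ and two disjoint stars as in Remark 1, each of size $m$, with centers $c_1$ and $c_2$. Then (A) holds and $f=U\ge0$.

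Since $g=V$ is monotone, double greedy accepts every seed of positive gain. If its scan starts with $w,c_1,c_2$, it accepts all three, with gains $1,m,2$. The seed of smallest marginal gain is $w$ or a leaf, whether gains are measured in scan order or in greedy order. Both centers therefore survive, and the utility is at most $2(m+3)-2m=6$. However, $c_1$ together with three leaves of the other star has utility $m+3>24$.

The standard knapsack device of keeping either a prefix or the overflowing item restores the guarantee.

> **Algorithm 2**
>
> 1. Compute $R$ by running double greedy on $g$. Set $P=L=\emptyset$.
> 2. For each ad $i$, scan its pairs in $R$ in any order, adding them to $P$ as long as $r_i(P)$ stays below $B_i$. If a pair would bring $r_i(P)$ to $B_i$ or more, put it in $L$ instead and discard the remaining pairs of ad $i$.
> 3. Return whichever of $P$ and $L$ has the larger value of $f$.

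**Theorem 2.** *If (A) holds and $f\ge0$ on all allocations, then Algorithm 2 is a 1/4-approximation for P.2 in expectation.*

*Proof:* Discarding pairs in Step 2 leaves $V$ unchanged and does not increase $C$, so $g(P\cup L)\ge g(R)$. No budget is exceeded in $P$, by construction, or in $L$, by (A). Thus $f=g$ on both sets. Since they are disjoint, submodularity gives
$$f(P)+f(L)=g(P)+g(L)\ge g(P\cup L)+g(\emptyset)\ge g(R).$$
The expected value of the output is therefore at least $\frac12\mathbb E\,g(R)\ge\frac14\max g\ge\frac14\max f$. $\Box$

## 6. Conclusion

When no single seed reaches a budget, the guarantee for budgeted social advertising follows from two elementary facts. Greedy collects revenue worth at least half the optimal utility, and pruning retains at least two thirds of that revenue as utility. The resulting ratio 1/3 is exact for Algorithm 1. Under the same assumption, a change of pruning rule gives the expected ratio 1/4 for the shifted unconstrained problem.
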